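\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{statement}{Statement}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cu}{C_{\mathrm{uc}}}
\newcommand{\Ci}{C_{\mathrm{ind}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On the Uncoordinated Capacity of the Vector Adder Channel with Individual Distributions and Several Tones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the uncoordinated sum capacity of the $Q$-frequency $S$-user vector adder channel. Frolov, Rybin and Zyablov bounded it by $(Q-1)\log_2e$ bits when each user sends one tone and all users share one input distribution. We remove both assumptions. With $w$ tones and individual distributions, the capacity per subchannel is at most $\frac12\log_2(\frac{\pi e}{2}w\log_2w)+o(1)$ bits as $w\to\infty$, uniformly in $Q$ and $S$. This is tight up to $o(1)$ when $Q\ge w^2$ and $S\ge Q\log_2w$. With a common distribution and $Q\ge w^2$, the supremum over $S$ is $\frac12\log_2w+O(1)$. With one tone and individual distributions, the best constant lies between $1.5$ and $2.421$ bits, so it exceeds $\log_2e$. In the original model we reduce the capacity to a maximum over one variable. For $Q\to\infty$ with $S/Q$ bounded away from $0$ and $\infty$, we find the total capacity of that model up to $o(1)$ and locate the load at which uniform inputs stop being optimal.
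\end{abstract}

\section{Introduction}
Chang and Wolf \cite{CW} proposed two noiseless multiple-access models with $Q$ frequencies (subchannels). In the A-channel the receiver learns which frequencies are occupied; for uncoordinated transmission over it see \cite{VK,WZ}. In the B-channel, or vector adder channel, the receiver also learns how many users occupy each frequency.

We consider the B-channel with $Q\ge2$ frequencies and $S\ge2$ users, each sending $w\le Q$ tones. The inputs $X_1,\dots,X_S$ are independent binary vectors of length $Q$ and weight $w$, and the output is their real sum $Y=X_1+\dots+X_S$. The classical case is $w=1$. In uncoordinated transmission each user is decoded with the others treated as noise, and the sum rate is
\[
J=\sum_{i=1}^S I(X_i;Y).
\]
Let $\Cu(Q,S,w)$ be the maximum of $J$ over identically distributed inputs, and let $\Ci(Q,S,w)$ be its maximum when each user has an individual distribution. Information is measured in nats unless bits are named.

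Frolov, Rybin and Zyablov \cite{FRZ} proved that
\begin{equation}\label{old}
\Cu(Q,S,1)\le Q-1,
\end{equation}
whereas with joint decoding the capacity per subchannel grows without bound with the load $\gamma=S/Q$. They also gave a lower bound on $\lim_{Q\to\infty}\Cu(Q,\gamma Q,1)/Q$, equal to about $0.8371$ bits for $\gamma\ge\gamma^*\approx1.3382$. Bakin and Evseev \cite{BE} showed that this lower bound is tight for every $\gamma$, which determines $\Cu(Q,\gamma Q,1)$ up to $o(Q)$. For $w=1$ the quantity $I(X_i;Y)$ is also the leakage in the shuffle model of privacy, where it was studied for fixed distributions and $S\to\infty$ in \cite{SCW}. For large $w$, coin-weighing codes \cite{Li,ChWe} on blocks of $w$ subchannels give $(\frac12-o(1))\log_2w$ bits per subchannel with individual distributions.

Our main result (Theorems~\ref{t:up} and~\ref{t:main}) extends \eqref{old} to individual distributions and to every $w$, with an asymptotically exact constant. Put
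\[
R_w=\tfrac12\ln\left(\tfrac{\pi e}{2}\,w\log_2w\right).
\]
As $w\to\infty$ we have $\Ci(Q,S,w)/Q\le R_w+o(1)$ for all $Q,S$, with equality when $Q\ge w^2$ and $S\ge Q\log_2w$. For $Q\ge w^2$, the best that a common distribution can do is $\frac12\ln w+O(1)$.

We also obtain two results for $w=1$. Section~\ref{s:common} finds the form of all optimal common distributions and reduces the error $o(Q)$ to $o(1)$ for loads in a compact subset of $(0,\infty)$. Section~\ref{s:ind} shows that $\Ci(Q,S,1)\le1.678(Q-1)$, while \eqref{old} itself is false for individual distributions.

Two consequences of data processing are used below. Replacing some inputs by constants does not decrease $I(X_i;Y)$ for the other users. Also, inputs of weight at most $w$ on $Q-w$ subchannels can be \emph{padded} to weight $w$ on the remaining subchannels without decreasing $J$. We write $h$ for the binary entropy function and $\E_\theta$ for the mean over a uniform $\theta\in[0,2\pi)^Q$.

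\section{One tone and a common distribution}\label{s:common}
Let $\psi(x)=x\ln x$. Let $B$ be binomial with parameters $S$ and $\lambda/S$, and let $N$ be Poisson with mean $\lambda$. Define
\[
F_S(\lambda)=\E\psi(B)-\psi(\lambda),\qquad g(\lambda)=\E\psi(N)-\psi(\lambda).
\]
Suppose that tone $j$ has probability $\lambda_j/S$. Given $Y$, its probability is $Y_j/S$, so, as in \cite{FRZ}, $J=\sum_jF_S(\lambda_j)$.

By Lemma~\ref{l:shape} (see the appendix), $F_S$ is concave up to a point $\lambda_S$ and convex after it. The same holds for $g$ with a point $\lambda_\infty$, and $g$ has a unique maximum $g^*=g(\gamma^*)>1/2$, where $\gamma^*<\lambda_\infty$.

\subsection{Optimal distributions}
The next proof is the standard equal-values argument for a function with one inflection point.

\begin{theorem}\label{t:finite}
Let $w=1$ and $Q,S\ge2$. Up to order, every optimal common distribution has $\lambda_1=\dots=\lambda_{Q-1}=a$ and $\lambda_Q=b$, where either $a=b$ or $0<a\le\lambda_S<b$. Hence
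\[
\Cu(Q,S,1)=\max_{0<a\le S/Q}\bigl\{(Q-1)F_S(a)+F_S(S-(Q-1)a)\bigr\}.
\]
\end{theorem}
\begin{proof}
The derivative $F_S'$ is finite on $(0,S]$ and $F_S'(0+)=+\infty$. So at an optimum all $\lambda_j$ are positive and all $F_S'(\lambda_j)$ are equal. If two coordinates exceeded $\lambda_S$, then $J$ would be strictly convex under a small transfer between them, which is impossible at a maximum. The coordinates in $(0,\lambda_S]$ coincide, because $F_S'$ is strictly decreasing there.
\end{proof}

\subsection{The capacity up to a vanishing term}
Put $\gamma=S/Q$, $\kappa=-g''(\gamma^*)>0$, $\beta=\sqrt{(2g^*-1)/\kappa}$, and
\[
U=Qg(\gamma)-\frac{1+\gamma g''(\gamma)}2,\qquad V=(Q-1)g^*+\frac{\kappa\gamma^{*2}}{2\gamma}.
\]
Numerically $g^*\approx0.5802$, $\kappa\approx0.0847$ and $\beta\approx1.376$. The proof does not use these values.

\begin{theorem}\label{t:second}
Let $Q\to\infty$ with $\gamma$ in a fixed compact subset of $(0,\infty)$, and write $S=\gamma^*Q+t\sqrt Q$. Then
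\[
\Cu(Q,S,1)=\begin{cases}U+o(1),&t\le\beta,\\ V+o(1),&t\ge\beta.\end{cases}
\]
For fixed $\eps>0$ and large $Q$, the uniform distribution is the only optimal one if $t\le\beta-\eps$, and it is not optimal if $t\ge\beta+\eps$.
\end{theorem}
\begin{proof}
Write $C=\Cu(Q,S,1)$. We may argue along subsequences, so assume $\gamma\to\gamma_0$ and $t\to t_0\in[-\infty,\infty]$. By Lemma~\ref{l:shape}(d), the uniform distribution gives $J=U+o(1)$. If $a$ is bounded away from $0$ and $b=S-(Q-1)a\to\infty$, parts (b) and (d) give
\begin{equation}\label{dist}
(Q-1)F_S(a)+F_S(b)=(Q-1)g(a)-\frac{a^2g''(a)}{2\gamma}+o(1).
\end{equation}
Thus for $t_0>0$ the choice $a=\gamma^*$, which is the distorted distribution of \cite{FRZ}, gives $J=V+o(1)$. Since $\gamma^*$ is the unique maximum of $g$, Taylor's formula yields
\begin{equation}\label{UV}
U-V\to\tfrac{\kappa}{2}(\beta^2-t_0^2)\in[-\infty,\infty).
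\end{equation}
It remains to prove that, if there are nonuniform optima $(a,b)$ along a subsequence, then $t_0\ge\beta$ and $C\le V+o(1)$ along it.

Assume $a\to a_0\le\gamma_0$ and $b\to b_0\in[\lambda_\infty,\infty]$. Compare $C\le(Q-1)g(a)+g^*$ with the two lower bounds above. This gives $a_0=\min\{\gamma_0,\gamma^*\}$. Note also that $a=\gamma-(b-\gamma)/(Q-1)$.

If $b_0<\infty$, then $\gamma_0=a_0\le\gamma^*$ and
\[
C-U\to g(b_0)-g(\gamma_0)-g'(\gamma_0)(b_0-\gamma_0).
\]
The limit is negative, since $g'(x)<g'(\gamma_0)$ for all $x>\gamma_0$. This contradicts $C\ge U+o(1)$. So $b_0=\infty$, and $C$ is given by \eqref{dist}.

If $\gamma_0<\gamma^*$, then $(Q-1)(g(a)-g(\gamma))=-(g'(\gamma_0)+o(1))(b-\gamma)\to-\infty$, which gives the same contradiction. Hence $a_0=\gamma^*$, and \eqref{dist} gives $C\le V+o(1)$. If $\gamma\le\gamma^*$ infinitely often, then $g(a)\le g(\gamma)$ gives $C\le U+\frac12-g^*+o(1)$ there, again a contradiction. So $t_0\ge0$. Finally, $U\le V+o(1)$ and \eqref{UV} give $t_0\ge\beta$.
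\end{proof}

\section{One tone and individual distributions}\label{s:ind}
\subsection{Upper bound}
We begin with an inequality valid for every $w$. Let $\varphi_i(\theta)=\E e^{\ii\langle\theta,X_i\rangle}$. For a set $T$ of users let $Y_T=\sum_{i\in T}X_i$. Independence, the bound $H(Y_T)\ge-\ln\sum_yP(Y_T=y)^2$ and Parseval's identity give
\[
\sum_{i\notin T}I(X_i;Y)\le I\bigl((X_i)_{i\notin T};Y\bigr)=H(Y)-H(Y_T)
\le H(Y)+\ln\E_\theta\prod_{i\in T}|\varphi_i|^2 .
\]
Put each user in $T$ independently with probability $\rho\in(0,1)$ and average. By Jensen's inequality and $1-x\le e^{-x}$,
\begin{equation}\label{thin}
(1-\rho)J\le H(Y)+\ln\E_\theta\exp\Bigl(-\rho\sum_i(1-|\varphi_i|^2)\Bigr).
\end{equation}
For $w=1$ the exponent is controlled by the covariance matrix of $Y$, an idea also used in \cite{DKS,DDKT}.

\begin{theorem}\label{t:one}
For all $Q,S\ge2$ we have $\Ci(Q,S,1)\le1.678(Q-1)$, which is less than $2.421(Q-1)$ bits.
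\end{theorem}
\begin{proof}
Take $\rho=0.3$. Gram--Schmidt orthogonalization gives $Y_j-\E Y_j=W_j+\sum_{k<j}L_{jk}W_k$. Here the $W_j$ are centered and uncorrelated, and $Y_j-W_j$ is an affine function of $Y_1,\dots,Y_{j-1}$. Let $v_j=\E W_j^2$. Since $\sum_jY_j=S$, we have $v_Q=0$.

Put $z_j=e^{\ii\theta_j}$. As $X_i$ has weight one, $e^{\ii\langle\theta,X_i\rangle}=\sum_jz_jX_{ij}$. This variable has variance $1-|\varphi_i|^2$. Therefore
\[
\sum_i(1-|\varphi_i|^2)=\E\Bigl|\sum_jz_j(Y_j-\E Y_j)\Bigr|^2=\sum_{k<Q}v_k\Bigl|z_k+\sum_{j>k}L_{jk}z_j\Bigr|^2 .
\]
Integrate over $\theta_1,\theta_2,\dots$ in this order and apply Lemma~\ref{l:circle} each time. With the function $m$ of that lemma, \eqref{thin} becomes
\begin{equation}\label{chain}
(1-\rho)J\le\sum_{k<Q}\bigl[H(Y_k|Y_1,\dots,Y_{k-1})+\ln m(\rho v_k)\bigr].
\end{equation}
For $0<u\le0.3$ and real $\mu$, Poisson summation gives
\[
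\sum_{n\in\mathbb Z}e^{-u(n-\mu)^2}\le\sqrt{\pi/u}\sum_{n\in\mathbb Z}e^{-\pi^2n^2/u}\le(1+10^{-10})\sqrt{\pi/u}.
\]
Compare the conditional law of $Y_k$ with the law proportional to $e^{-u(n-\mu)^2}$, where $\mu=Y_k-W_k$. This gives
\[
H(Y_k|Y_1,\dots,Y_{k-1})\le uv_k+\tfrac12\ln(\pi/u)+10^{-10}.
\]
If $\rho v_k\le1/2$, take $u=\rho$ and use $m(x)=e^{-x}$. Otherwise take $u=1/(2v_k)$ and use $m(x)\le(2ex)^{-1/2}$. In both cases the $k$-th term of \eqref{chain} is at most $\frac12\ln(\pi/\rho)+10^{-10}<1.1744$. Dividing by $0.7$ gives the bound.
\end{proof}

\subsection{Lower bound}
\begin{statement}\label{st:cubic}
If $Q\to\infty$ and $S\ge3Q/2$, then $\Ci(Q,S,1)\ge(\frac32\ln2-o(1))Q$. Since $\frac32\ln2>1$, the bound \eqref{old} fails for individual distributions.
\end{statement}
\begin{proof}
Fix $l$. Cubic graphs of arbitrarily large girth exist \cite{ES}, so take one of girth greater than $2l+2$, with $n$ vertices. Its vertices are subchannels and its $3n/2$ edges are users. Each user sends one of its two endpoints with probability $1/2$. The input is then a uniform orientation, and $Y$ is the vector of in-degrees.

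Two orientations with the same in-degrees differ on a union of directed cycles. So $Y$ determines the direction of every edge that lies on no directed cycle. If an edge lies on a directed cycle, a directed path with $l$ further edges starts at its head. By the girth condition the possible paths form a binary tree. Hence this event has probability $\pi_l$, where $\pi_0=1$ and
\[
\pi_{k+1}=1-(1-\pi_k/2)^2=\pi_k-\pi_k^2/4 .
\]
Thus $I(X_i;Y)\ge(1-\pi_l)\ln2$ for every edge, and $\pi_l\to0$. Use $\lfloor Q/n\rfloor$ disjoint copies of the graph and let the other users send constants. Let $Q\to\infty$ and then $l\to\infty$.
\end{proof}

\section{Several tones}
\subsection{Upper bounds}
We estimate $H(Y)$ from above and $H(Y)-J$ from below, using the same system of weights for both.

Let $p_i$ be the distribution of $X_i$. Let $A$ be the set of ordered triples $a=(i,x,x')$, where $x\ne x'$ lie in the support of $p_i$. Put $v_a=x-x'$ and $\nu_a=p_i(x)p_i(x')$. Then $\|v_a\|^2\le2w$, the covariance matrix of $Y$ is $\Sigma=\frac12\sum_a\nu_av_av_a^{\top}$, and
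\[
\sum_i(1-|\varphi_i|^2)=\sum_{a\in A}\nu_a(1-\cos\langle\theta,v_a\rangle).
\]
Apply Lemma~\ref{l:bases} to the vectors $v_a$ with masses $w\nu_a$, together with the $Q$ unit coordinate vectors with masses $1/12$. It gives positive weights $\tau_a$ $(a\in A)$ and $\tau_1,\dots,\tau_Q$, whose total is $Q$. Put $n_a=\nu_a/\tau_a$. By part (iii), for all $x_a\ge0$,
\begin{equation}\label{BL}
-\ln\E_\theta\exp\Bigl(-\sum_{a\in A}x_a(1-\cos\langle\theta,v_a\rangle)\Bigr)\ge\frac12\sum_{a\in A}\tau_a\ln\Bigl(1+\frac{2x_a}{\tau_a}\Bigr).
\end{equation}

Adding independent uniform noise on the unit cube gives the standard bound $H(Y)\le\frac12\ln\det(2\pi e(\Sigma+I/12))$. We estimate the determinant by part (i) of the lemma. For the coordinate vectors we use
$\frac\tau2\ln\frac{2\pi e}{12\tau}\le\tau R+\frac{\pi}{12}e^{-2R}$, which follows from $\ln(ey)\le y$. Thus, for every real $R$,
\begin{equation}\label{H}
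H(Y)\le Q\Bigl(R+\frac{\pi}{12}e^{-2R}\Bigr)+\sum_{a\in A}\tau_a\Bigl[\frac12\ln(2\pi ewn_a)-R\Bigr].
\end{equation}

Next, let $q_i^y$ be the law of $X_i$ given $Y=y$, and let $\varphi_i^y$ be its characteristic function. With $X=(X_1,\dots,X_S)$, independence gives
\[
H(Y)-J=\sum_iH(X_i|Y)-H(X|Y)=\E\,D\bigl(P_{X|Y}\,\big\|\,q_1^Y\times\dots\times q_S^Y\bigr).
\]
The law $P_{X|Y=y}$ is supported on the event $\sum_ix_i=y$. So the divergence is at least minus the logarithm of the probability of this event under the product law. Bounding that probability by Fourier inversion, we get
\begin{equation}\label{TC}
H(Y)-J\ge-\E\ln\E_\theta\prod_i|\varphi_i^Y(\theta)| .
\end{equation}

\begin{theorem}\label{t:up}
For all $Q$, $S$ and $w$,
\[
\Ci(Q,S,w)\le Q\ln(18w),\qquad \Cu(Q,S,w)\le\tfrac Q2\ln(86w).
\]
Moreover, $\Ci(Q,S,w)\le Q(R_w+o(1))$ as $w\to\infty$, uniformly in $Q$ and $S$.
\end{theorem}
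\begin{proof}
\emph{First bound.} By \eqref{thin} with $\rho=1/2$ and \eqref{BL}, we have $J/2\le H(Y)-\frac12\sum_a\tau_a\ln(1+n_a)$. Apply \eqref{H} with $R=\frac12\ln(2\pi ew)$. Then $J/Q\le\ln(2\pi ew)+1/(12e)<\ln(18w)$.

\emph{Second bound.} Let the inputs be identically distributed, and put $\bar z=\frac1S\sum_ie^{\ii\langle\theta,X_i\rangle}$. By symmetry $\varphi_i^Y=\E[\bar z|Y]$. Two applications of Jensen's inequality to \eqref{TC} give $H(Y)-J\ge-\ln\E_\theta\E|\bar z|^S$.

Let $\xi_{ik}=1-\cos\langle\theta,X_i-X_k\rangle$, let $\bar\xi$ be its average over $i\ne k$, and let $l=\lfloor S/2\rfloor\ge S/3$. Since $|\bar z|^2=1-\frac{S-1}S\bar\xi$, we have $|\bar z|^S\le e^{-l\bar\xi/2}$. Following Hoeffding \cite{Ho}, write $l\bar\xi$ as an average of sums of $\xi_{ik}$ over $l$ disjoint pairs. Convexity and the inequality $e^{-x/2}\le1-0.3x$ on $[0,2]$ give
\[
\E|\bar z|^S\le(\E e^{-\xi_{12}/2})^l\le\exp\Bigl(-\frac1{10}\sum_a\nu_a(1-\cos\langle\theta,v_a\rangle)\Bigr).
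\]
By \eqref{BL}, $H(Y)-J\ge\frac12\sum_a\tau_a\ln(1+n_a/5)$. Now \eqref{H} with $R=\frac12\ln(10\pi ew)$ gives $J/Q\le R+1/(120e)<\frac12\ln(86w)$.

\emph{Third bound.} Fix $\eps>0$. Choose $\delta\in(0,0.1]$ with $2\delta(3+\ln(1/\delta))\le\eps$. Put
\[
c_0=\max_{u>0}\bigl\{\tfrac12\ln u-2u\ln2\bigr\}=-\tfrac12\ln(4e\ln2),
\]
and choose $M>0$ such that $\frac12\ln u-\eps u/4\le c_0$ for $u\ge M$. Both $\delta$ and $M$ depend only on $\eps$. Let $s=1/\ln w$.

For $a=(i,x,x')$ define
\[
\omega_a=P\bigl(q_i^Y(x)\ge\delta p_i(x),\ q_i^Y(x')\ge\delta p_i(x')\bigr),
\]
the probability that both symbols remain plausible after $Y$ is seen. In \eqref{TC} use $|\varphi|\le e^{-(1-|\varphi|^2)/2}$, and apply \eqref{BL} for each $y$ with $x_a=\frac12q_i^y(x)q_i^y(x')$. This gives
\begin{equation}\label{amb}
H(Y)-J\ge\frac12\sum_a\tau_a\omega_a\ln(1+\delta^2n_a).
\end{equation}

Let $\mathcal V$ be the span of the $v_a$, $a\in A$, with $sn_a>M$. By Lemma~\ref{l:bases}(ii), $v_a\in\mathcal V$ if and only if $sn_a>M$. Apply Lemma~\ref{l:info} to each user, with $x\sim x'$ meaning $x-x'\in\mathcal V$. Add $\eps/4$ times \eqref{i1} to \eqref{i2} and sum over the users. We obtain
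\begin{equation}\label{res}
(1+2\eps)J\ge\sum_a\tau_an_a\chi_a,\qquad
\chi_a=\frac\eps4(1-\omega_a)+\mathbf 1\{sn_a\le M\}(2\ln2-28\omega_a).
\end{equation}

Take $R=R_w-\frac12=\frac12\ln(2\pi ew/s)+c_0$. Combining \eqref{H}, \eqref{amb} and $s$ times \eqref{res} gives
\[
\bigl(1-s(1+2\eps)\bigr)J\le Q(R+e^{-2R})+\sum_a\tau_a(\Delta_a-R),
\]
where
\[
\Delta_a=\tfrac12\ln(2\pi ewn_a)-\tfrac12\omega_a\ln(1+\delta^2n_a)-sn_a\chi_a .
\]
For fixed $n_a$ this expression is affine in $\omega_a\in[0,1]$, so we check the endpoints.
\begin{itemize}
\item At $\omega_a=0$, the definitions of $c_0$ and $M$, with $u=sn_a$, give $\Delta_a\le R$.
\item At $\omega_a=1$ we have $\Delta_a\le\frac12\ln(2\pi ew/\delta^2)+28M$. Since $R-\frac12\ln w\to\infty$, this is at most $R$ once $w$ exceeds a bound depending only on $\eps$.
\end{itemize}
So for large $w$ every $\Delta_a$ is at most $R$. Since $sR\to1/2$,
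\[
\frac JQ\le\frac{R+e^{-2R}}{1-s(1+2\eps)}=R_w+\eps+o(1).
\]
The middle expression does not depend on $Q$, $S$ or the distributions, and $\eps$ is arbitrary.
\end{proof}

\subsection{Lower bounds}
Here $w\to\infty$, all estimates are uniform in $Q\ge w^2$, and $Q'=Q-w$. We use random signatures, as Erd\H os and R\'enyi \cite{ER} did for coin weighing. The sharp constant needs, in addition, a restriction to typical outputs.

\subsubsection{Individual distributions}
\begin{statement}\label{st:ind}
If $Q\ge w^2$ and $S\ge Q\log_2w$, then $\Ci(Q,S,w)\ge Q(R_w-o(1))$ as $w\to\infty$.
\end{statement}
\begin{proof}
Fix $\eps\in(0,1)$. We use $S'=\lfloor Q'(R_w-\eps)/\ln2\rfloor\le S$ users and let the others send constants. Put $\gamma=S'/Q'\sim\frac12\log_2w$ and $p=(w-w^{2/3})/Q'=o(1)$. User $i$ receives signatures $c_i^+,c_i^-\in\{0,1\}^{Q'}$, all entries being independent Bernoulli variables of mean $p$. It sends $c_i^{\sigma_i}$, where $\sigma_i$ is a fair sign.

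The vectors $d_i=\sigma_i(c_i^+-c_i^-)$ have independent symmetric entries in $\{0,\pm1\}$. Each coordinate of $Z=\sum_id_i$ has variance $v=2p(1-p)S'\sim w\log_2w$, so $\frac12\ln(\pi ev/2)=R_w+o(1)$. Changing the signs in a set $K$ preserves the output exactly when $\sum_{i\in K}d_i=0$.

Let $\zeta$ be standard normal, and choose a constant $M$ with $\E\min\{\zeta^2/2,M\}>(1-\eps)/2$. Put $f(z)=\min\{z^2/(2v),M\}$. By the central limit theorem and Chebyshev's inequality, the event
\[
\mathcal T=\Bigl\{\sum_jf(Z_j)\ge Q'(1-\eps)/2\Bigr\}
\]
has probability $1-O(1/Q)$.

Fix $K$ of size $\alpha S'$ with $\alpha\ge\gamma^{-2}$. Then $\alpha v\to\infty$, and uniformly in $\alpha$,
\begin{align*}
P\Bigl(\sum_{i\in K}d_{i1}=0\Bigr)&\le\frac1{2\pi}\int_0^{2\pi}e^{-\alpha v(1-\cos t)}dt=\frac{1+o(1)}{\sqrt{2\pi\alpha v}},\\
\E\exp f\Bigl(\sum_{i\notin K}d_{i1}\Bigr)&\le\E e^{(1-\alpha)\zeta^2/2}+o(1)=\frac{1+o(1)}{\sqrt\alpha}.
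\end{align*}
The second line is the central limit theorem for a bounded continuous function. It is uniform because the normalized summands are at most $v^{-1/2}$ in absolute value.

The sums over $K$ and over its complement are independent, and so are different coordinates. Apply Markov's inequality and a union bound over at most $e^{S'h(\alpha)}$ sets. The probability that $\mathcal T$ holds and some set of size $\alpha S'$ preserves the output is at most $e^{Q'\Gamma}$, where
\begin{align*}
\Gamma&=\gamma h(\alpha)-\ln(2\alpha)-R_w+\eps/2+o(1)\\
&\le-\eps/2+o(1)-2\gamma(\alpha-\tfrac12)^2-\ln(2\alpha).
\end{align*}
We used $h(\alpha)\le\ln2-2(\alpha-\frac12)^2$. The last two terms together are at most $2/\gamma$ for $\alpha\ge1/4$, and at most $2\ln\gamma-\gamma/8$ for $\gamma^{-2}\le\alpha\le1/4$. So $\Gamma\le-\eps/3$ for large $w$.

A decoder that returns any sign vector consistent with the output therefore has average bit error probability at most
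$\gamma^{-2}+O(1/Q)+S'e^{-\eps Q'/3}\le2\gamma^{-2}$. By Fano's inequality and concavity, the mean of $\sum_iH(\sigma_i|Y)$ over the signatures is at most $S'h(2\gamma^{-2})=o(Q)$.

By Chebyshev's inequality, the mean number of users with a signature of weight above $w$ is at most $2S'w^{-1/3}=o(Q)$. Fix signatures for which both quantities are $o(Q)$. Replace the inputs of these users by constants and pad the rest. Then $J\ge S'\ln2-o(Q)=Q(R_w-\eps-o(1))$.
\end{proof}

\subsubsection{Common distribution}
\begin{statement}\label{st:com}
For all sufficiently large $w$ and all $Q\ge w^2$, we have $\Cu(Q,Q,w)\ge Q(\frac12\ln w-16)$.
\end{statement}
\begin{proof}
Take $N=\lfloor e^{-14}\sqrt w\,Q\rfloor$ independent signatures in $\{0,1\}^{Q'}$. Each is drawn with independent Bernoulli entries of mean $p=w/(2Q')$ and conditioned on having weight at most $w$, an event of probability at least $1/2$. User $i$ sends the signature with a uniform index $U_i$.

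The mean number of pairs of users with equal indices is $O(Q/\sqrt w)$. So, except with probability $o(1/\ln w)$, the multiset of indices has at least $Q-Q/(2\ln w)$ distinct elements. Fix such a multiset.

Consider another multiset of size $Q$ that has exactly $Q-k$ elements in common with it, where $k=\alpha Q\ge Q/\ln w$. There are at most $2^Q(2eN/k)^k$ of these. The difference of the two outputs is a combination of $l$ distinct signatures with nonzero integer coefficients, where $k/2\le l\le2Q$. Without the conditioning, Fourier inversion, H\"older's inequality and \eqref{cos} show that each coordinate of the difference vanishes with probability at most
\[
(1+2lp(1-p))^{-1/2}\le(\alpha w/4)^{-1/2}.
\]
The conditioning costs a factor of at most $4^Q$ in total. So some multiset with this $k$ gives the same output with probability at most $e^{Q\Gamma}$, where
\[
\Gamma=5-14\alpha-\tfrac12\ln\alpha-\tfrac12(1-\alpha)\ln w .
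\]
For large $w$ we have $\Gamma<-1$, both on $[1/2,1]$ and on $[1/\ln w,1/2]$.

Let the decoder list the indices of any consistent multiset. Sum over $k$ and use the symmetry of the users. For some fixed choice of signatures, this list of at most $Q$ indices contains $U_1$ with probability at least $1-2/\ln w$. An index independent of $Y$ would belong to it with probability at most $Q/N$. By data processing,
\[
I(X_1;Y)\ge(1-2/\ln w)\ln(N/Q)-\ln2\ge\tfrac12\ln w-16 .
\]
Padding the signatures completes the proof.
\end{proof}

Theorem~\ref{t:up} and Statements~\ref{st:ind} and~\ref{st:com} combine into the main result.

\begin{theorem}\label{t:main}
As $w\to\infty$, uniformly in $Q\ge w^2$,
\begin{align*}
\frac{\Ci(Q,S,w)}{Q}&=\frac12\ln\Bigl(\frac{\pi e}{2}\,w\log_2w\Bigr)+o(1)\qquad\text{for all }S\ge Q\log_2w,\\
\sup_S\frac{\Cu(Q,S,w)}{Q}&=\frac12\ln w+O(1).
\end{align*}
\end{theorem}

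\section{Conclusion}
For each fixed number of tones, the uncoordinated capacity per subchannel stays bounded however many users there are and whatever independent inputs they use. We found the best bound up to $o(1)$ as $w\to\infty$. It exceeds the best bound for a common distribution by $\frac12\ln\ln w+O(1)$. For one tone and a common distribution we found the form of all optimal inputs and, for loads bounded away from $0$ and $\infty$, the total capacity up to $o(1)$.

Two constants are not determined here. One is the best bound for one tone and individual distributions, which lies between $1.5$ and $2.421$ bits. The other is the $O(1)$ term in Theorem~\ref{t:main}.

\appendix

\begin{lemma}\label{l:shape}
Let $S\ge2$.
\begin{itemize}
\item[(a)] There is $\lambda_S\in(0,S)$ with $F_S''<0$ on $(0,\lambda_S)$ and $F_S''>0$ on $(\lambda_S,S)$. The same holds for $g$ on $(0,\infty)$ with a point $\lambda_\infty$, and $\lambda_S\to\lambda_\infty$.
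\item[(b)] $F_S(\lambda)=\frac12(1-\lambda/S)+O(\lambda^{-1/2})$ uniformly for $1\le\lambda\le S$, and $g(\lambda)\to\frac12$ as $\lambda\to\infty$.
\item[(c)] There is $\gamma^*<\lambda_\infty$ with $g'>0$ on $(0,\gamma^*)$ and $g'<0$ on $(\gamma^*,\infty)$. Also $g(\gamma^*)>\frac12$.
\item[(d)] $0\le F_S\le g$. Uniformly on compact subsets of $(0,\infty)$,
\[
F_S(\lambda)=g(\lambda)-\frac{\lambda+\lambda^2g''(\lambda)}{2S}+O(S^{-2}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $p=\lambda/S$ and
\[
d_k=\psi(k+2)-2\psi(k+1)+\psi(k)=\int_{-1}^1\frac{1-|t|}{k+1+t}\,dt .
\]
Then $d_k\le2\ln2$, and $d_k>1/(k+1)$ by Jensen's inequality. Let $r_0=-1$ and $r_k=kd_{k-1}-1>0$ for $k\ge1$. Differentiating twice gives
\[
\frac{\lambda F_S''(\lambda)}{(1-p)^{S-1}}=\sum_{k=0}^{S-1}r_k\binom{S-1}{k}\Bigl(\frac p{1-p}\Bigr)^k,\qquad
\lambda e^\lambda g''(\lambda)=\sum_{k\ge0}r_k\frac{\lambda^k}{k!}.
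\]
Both sums increase strictly from $-1$ to $+\infty$, and the first converges pointwise to the second.

(b) We have $F_S(\lambda)=\lambda\E\psi(B/\lambda)$, and $\psi(x)=(x-1)+\frac12(x-1)^2+O(|x-1|^3)$ on $[0,\infty)$. Now use $\operatorname{Var}B=\lambda(1-p)$ and $\E|B-\lambda|^3=O(\lambda^{3/2})$. The Poisson case is the same.

(c) On $[\lambda_\infty,\infty)$ the function $g$ is strictly convex with limit $1/2$, so $g'<0$ and $g>1/2$ there. On $(0,\lambda_\infty]$ the derivative decreases strictly from $+\infty$.

(d) Jensen's inequality gives $F_S\ge0$. Replace the $S$ Bernoulli summands of $B$ one at a time by Poisson variables of mean $p$. At each step let $W$ be the sum of the other summands. The quantity $\psi(W+n)-\psi(W)-n(\psi(W+1)-\psi(W))$ is $0$ for $n\le1$, equals $d_W$ for $n=2$, and always lies in $[0,n^2]$. So the step adds a nonnegative amount $\frac12p^2\E d_W+O(p^3)$. Coupling the summands shows that $W$ is within $Sp^2+p=O(1/S)$ of $N$ in total variation. Finally, $\E d_N=g''(\lambda)+1/\lambda$.
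\end{proof}

The bound on $m$ in the next lemma is classical; see \cite{BHJ}.

\begin{lemma}\label{l:circle}
Let $m(x)=\max_{k\ge0}e^{-x}x^k/k!$. For $x\ge0$ and complex $\zeta$,
\[
\frac1{2\pi}\int_0^{2\pi}e^{-x|e^{\ii t}-\zeta|^2}dt\le m(x).
\]
Moreover, $m(x)=e^{-x}$ for $x\le1$, and $m(x)\le(2ex)^{-1/2}$ for $x>0$.
\end{lemma}
\begin{proof}
With $r=|\zeta|$, the left side equals
\[
e^{-x(1+r^2)}\sum_k\frac{(xr)^{2k}}{k!^2}=\sum_k\frac{e^{-x}x^k}{k!}\cdot\frac{e^{-xr^2}(xr^2)^k}{k!}\le m(x).
\]
For $x\le1$ the maximum is at $k=0$. The largest value of $\sqrt x\,e^{-x}x^k/k!$ over $x$ is $b_k=((k+\frac12)/e)^{k+1/2}/k!$. Since $\ln(b_k/b_{k-1})=\int_{k-1/2}^{k+1/2}\ln u\,du-\ln k<0$, we have $b_k\le b_0=(2e)^{-1/2}$.
\end{proof}

The next lemma combines three known ideas. Part (i) is a determinant estimate from the theory of Brascamp--Lieb inequalities (Ball, Barthe; see \cite{Ba}). Part (ii) reflects Fujishige's optimal base \cite{Fu}. Part (iii) applies H\"older's inequality over bases, in the manner of Hal\'asz \cite{Ha}.

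\begin{lemma}\label{l:bases}
Let a finite family of nonzero vectors $v_a\in\mathbb Z^Q$ span $\mathbb R^Q$, and let $\mu_a>0$ be their masses. There are $\tau_a>0$ with $\sum_a\tau_a=Q$ such that
\begin{itemize}
\item[(i)] $\ln\det\bigl(\sum_a\mu_av_av_a^\top/\|v_a\|^2\bigr)\le\sum_a\tau_a\ln(\mu_a/\tau_a)$;
\item[(ii)] no $v_a$ lies in the span of the $v_b$ with $\mu_b/\tau_b>\mu_a/\tau_a$;
\item[(iii)] $\E_\theta\exp\bigl(-\sum_ax_a(1-\cos\langle\theta,v_a\rangle)\bigr)\le\prod_a(1+2x_a/\tau_a)^{-\tau_a/2}$ for all $x_a\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the convex hull of the indicators of the index sets $B$ that form bases. Let $\tau$ maximize $\Phi(\tau)=\sum_a\tau_a\ln(\mu_a/\tau_a)$ on $\mathcal P$. Every vector belongs to a basis and $-t\ln t$ has infinite slope at $0$, so all $\tau_a$ are positive. Write $\tau=\sum_B\alpha_B\mathbf 1_B$ as a convex combination with positive coefficients.

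(i) Put $u_a=v_a/\|v_a\|$, $G=\sum_a\mu_au_au_a^\top$ and $\sigma_a=\mu_au_a^\top G^{-1}u_a=\mu_a\,\partial\ln\det G/\partial\mu_a$. The Cauchy--Binet formula $\det G=\sum_B\det(u_B)^2\prod_{a\in B}\mu_a$ shows that $\sigma\in\mathcal P$. The unit vectors $\xi_a=\sqrt{\mu_a/\sigma_a}\,G^{-1/2}u_a$ satisfy $\sum_a\sigma_a\xi_a\xi_a^\top=I$ and $\xi_a^\top G\xi_a=\mu_a/\sigma_a$. By Jensen's inequality,
\[
\ln\det G=\sum_a\sigma_a\,\xi_a^\top(\ln G)\xi_a\le\Phi(\sigma)\le\Phi(\tau).
\]

(ii) By first-order optimality, every basis in the combination maximizes $\sum_{b\in B}\ln(\mu_b/\tau_b)$ among all bases. One of them contains $a$. If (ii) failed for $a$, some $v_b$ with a larger ratio could replace $v_a$ in this basis, and the sum would increase.

(iii) For a basis $B$, the angles $\langle\theta,v_a\rangle$, $a\in B$, are independent and uniform modulo $2\pi$, because all their nontrivial joint Fourier coefficients vanish. Write the integrand as $\prod_Bf_B^{\alpha_B}$, where $f_B=\prod_{a\in B}\exp(-(x_a/\tau_a)(1-\cos\langle\theta,v_a\rangle))$. Apply H\"older's inequality and
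\begin{equation}\label{cos}
\frac1{2\pi}\int_0^{2\pi}e^{-x(1-\cos t)}dt\le\frac1{2\pi}\int_0^{2\pi}\frac{dt}{1+x(1-\cos t)}=\frac1{\sqrt{1+2x}}.
\end{equation}
Since $\sum_{B\ni a}\alpha_B=\tau_a$, this gives (iii).
\end{proof}

\begin{lemma}\label{l:info}
Let $X$ and $Y$ take finitely many values, let $p>0$ be the law of $X$, and let $q^Y$ be its law given $Y$. For $0<\delta\le0.1$ put
\[
G=\{x:q^Y(x)\ge\delta p(x)\},\qquad\omega(x,x')=P(x,x'\in G),\qquad\eta=\delta(3+\ln(1/\delta)).
\]
Then for every equivalence relation $\sim$, with sums over ordered pairs,
\begin{align}
\sum_{x\ne x'}p(x)p(x')\bigl(1-\omega(x,x')\bigr)&\le4I(X;Y),\label{i1}\\
\sum_{x\not\sim x'}p(x)p(x')\bigl(2\ln2-28\,\omega(x,x')\bigr)&\le(1+2\eta)I(X;Y).\label{i2}
\end{align}
\end{lemma}
\begin{proof}
Fix the value of $Y$. Write $q=q^Y$, $L=q/p$, $b=1-p(G)$ and
\[
D=D(q\|p)=\sum_xp(x)\bigl(L(x)\ln L(x)-L(x)+1\bigr).
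\]
The bracket is nonnegative, and it exceeds $1/2$ when $L(x)<\delta$. So $b\le2D$. The pairs not contained in $G$ have total mass at most $2b\le4D$. Since $\E D=I(X;Y)$, this proves \eqref{i1}.

For $x$ in an equivalence class $K$ put $f(x)=\min\{2,-\ln p(K)\}$. Use $L\ln L-L\ge Lu-e^u$, with $u=f(x)$ on $G$ and $u=\ln\delta$ off $G$. Since $1-q(G)\le\delta b$, we get
\[
D\ge\sum_xq(x)f(x)-\eta b+1-\sum_K\alpha_K,\qquad\alpha_K=\sum_{x\in K\cap G}p(x)e^{f(x)}.
\]
Here $\alpha_K\le1$ and $\alpha_K\le e^2p(K\cap G)$. Bonferroni's inequality, applied to independent events of probabilities $\alpha_K$, gives
\[
\sum_K\alpha_K-1\le\frac12\sum_{K\ne K'}\alpha_K\alpha_{K'}\le\frac{e^4}2\sum_{x\not\sim x'}p(x)p(x')\mathbf 1\{x,x'\in G\}.
\]
Average over $Y$, using $b\le2D$ and $e^4/2<28$. To obtain \eqref{i2} it remains to prove that $\sum_xp(x)f(x)\ge2\ln2\sum_{x\not\sim x'}p(x)p(x')$. Equivalently,
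\[
\sum_Kp(K)\,r(p(K))\ge0,\qquad r(t)=\min\{2,-\ln t\}-2(1-t)\ln2 .
\]

Let $r_0(t)=-\ln t-2(1-t)\ln2$. On $(0,1/2]$ it decreases to $r_0(1/2)=0$, and $r\ge\min\{r_0,2-2\ln2\}\ge0$ there. This settles the case where all classes have mass at most $1/2$. The case of a single class is trivial. Otherwise one class has mass $1-u$ with $0<u<1/2$, and the sum is at least
\[
(1-u)r_0(1-u)+u\min\{r_0(u),\,2-2\ln2\}.
\]
If the minimum is $r_0(u)$, this equals $h(u)-4u(1-u)\ln2$, which is nonnegative by the standard lower bound on binary entropy. In the other case $-\ln(1-u)\ge u$ shows that it is at least $(1-2\ln2)u+(2-2\ln2)u>0$.
\end{proof}

\end{document}
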